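# Generic Hölder continuity of the minimal time crisis function without controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal time crisis function is the least time that a control system must spend outside a set $K$ over a finite horizon. It can be discontinuous. We prove that this is exceptional. Consider a real-analytic system in $\mathbb R^n$ with linear growth, whose control set is a compact analytic manifold. Assume a dimension condition on its equilibria, which always holds after a generic constant shift of the drift. Then, for an open and dense family of compact piecewise $C^{n+1}$ sets $K$, the crisis function is locally Hölder continuous on the whole state space. No inward pointing, controllability, transversality or convexity hypothesis is made. For these sets, the Moreau-Yosida regularization converges locally uniformly at an algebraic rate, and the Hamilton-Jacobi-Bellman equation, whose source term is discontinuous, satisfies a comparison principle. The same conclusions hold for generic pairs formed by a $C^{n+1}$ control-affine system and a constraint set.

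**Keywords.** Optimal control, time crisis, state constraints, genericity, regularization, viscosity solutions.

## 1 Introduction

Let $\dot x=f(x,u)$ be a control system in $\mathbb R^n$ whose state ought to remain in a closed set $K$. When this cannot be achieved, Doyen and Saint-Pierre [13] proposed to minimize the duration of the violation. Over a finite horizon, this leads to the *minimal time crisis function*

$$V(T,x_0):=\inf_u\int_0^T \mathbb 1_{K^c}(x_u(t))\,dt,\qquad x_u(0)=x_0. \tag{1.1}$$

The problem is of interest precisely when the inward pointing condition fails somewhere on $\partial K$. That condition, or a higher-order substitute, is also what makes state-constrained problems stable under perturbations [17, 15, 11]. It is therefore natural to ask whether (1.1) is stable.

Bayen and Rapaport [5] replaced the integrand in (1.1) by $1-\exp(-\operatorname{dist}(x,K)^2/2\varepsilon)$, which is built from the Moreau envelope of the indicator function of $K$. For convex $K$ they proved that the regularized values $V_\varepsilon$ converge pointwise to $V$. They also studied the adjoint vectors when the limit trajectory has finitely many transverse crossings. Further properties and optimality conditions are given in [6, 4, 3]. However, $V$ can jump, and it does in the example of [5]. Near a jump the convergence cannot be uniform, and an arbitrarily small error on the state changes the value by a fixed amount.

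The same difficulty appears for Bellman equations with a discontinuous running cost. Soravia [18] and Garavello and Soravia [16] identified their minimal and maximal viscosity solutions, which may differ. Uniqueness is known under conditions tying the dynamics to the discontinuity set, such as transversality or controllability in the normal direction [18, 12, 2]. These two properties cannot in general be obtained by perturbing $K$. Suppose that the first component of $f$ is positive, and that $K$ is compact with a smooth connected boundary and outer normal $\nu$. Then $\min_u\nu(x)\cdot f(x,u)$ changes sign on $\partial K$, and both properties fail where it vanishes.

We show that no such condition is needed for a generic $K$. Our main result, Theorem 5.1, concerns analytic systems satisfying hypotheses (H1)-(H3) below. For an open and dense family of compact piecewise smooth sets $K$, it gives

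$$|V(T,x_0)-V(T,x_0')|\le C\|x_0-x_0'\|^\alpha,\qquad 0\le V-V_\varepsilon\le C\varepsilon^{\alpha/2}$$

on bounded sets, together with a comparison principle. No initial state is excluded, and $\alpha>0$ does not depend on the horizon. To our knowledge, even generic continuity was not known. It does not follow from the monotonicity of $V$ with respect to $K$, since $V$ may be discontinuous for every set of a nested family (Example 6.1).

The proof shows that every trajectory can be moved strictly inside the constraints that it nearly satisfies, outside a small set of times (Theorem 4.1). The first ingredient is a dimension count in jet spaces. It is modelled on Thom-Boardman singularities [8], and related counts are used for generic control systems in [10, 9]. Here it has to be quantitative and to cover all measurable controls. The second ingredient is a variation which pushes inward during most of a short interval and leaves no first-order error afterwards. It relies on bases of maximal volume, a device going back to Auerbach.

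Section 2 gives the hypotheses. Section 3 constructs the generic family of constraints, and Section 4 proves the approximation theorem. The main results are derived in Section 5, and Section 6 illustrates their limits. Two dimension estimates are proved in the Appendix.

## 2 Background and problem statement

### 2.1 Main assumptions

Fix a closed ball $\mathcal D\subset\mathbb R^n$, which will contain $K$. Controls are measurable maps with values in $U$. We assume:

**(H1)** $U\subset\mathbb R^m$ is a non-empty compact real-analytic submanifold without boundary, possibly disconnected or finite.

**(H2)** $f:\mathbb R^n\times U\to\mathbb R^n$ is real-analytic, and $\|f(x,u)\|\le c(1+\|x\|)$ for some $c$.

The usual control sets enter this setting through a parametrization. An interval is the projection of a circle, a box that of a torus, and a ball that of a sphere. More generally, every compact subanalytic set is the analytic image of a compact analytic manifold [7, Theorem 0.1].

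Let $\Pi$ be the nearest-point projection onto $U$, which is smooth near $U$. For small $w=(w^0,w')\in\mathbb R\times\mathbb R^m$, put

$$\tilde f(x,u,w):=(1+w^0)\,f(x,\Pi(u+w')),\qquad B(x,u):=D_w\tilde f(x,u,0). \tag{2.1}$$

The component $w'$ varies the control, and $w^0$ varies the speed of the clock. A row vector $\mu$ satisfies $\mu B(x,u)=0$ if and only if $\mu f(x,u)=0$ and $\mu D_uf(x,u)=0$ on $T_uU$. Set

$$F_\mu(x):=\operatorname{co}\{f(x,u)\ ;\ u\in U,\ \mu B(x,u)=0\}.$$

The last hypothesis involves only the equilibria of the system, and not $K$.

**(H3)** The subanalytic set $\mathcal E:=\{(x,\mu)\in\mathcal D\times\mathbb R^n\ ;\ 0\in F_\mu(x)\}$ has dimension at most $n$.

Call $x$ an *equilibrium* if $0\in\operatorname{co}f(x,U)$. The following proposition is proved in the Appendix.

**Proposition 2.1.** *Under (H1)-(H2), hypothesis (H3) holds in each of the following cases.*

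*(a) There are finitely many equilibria in $\mathcal D$.*

*(b) $f(x,u)=Mx+b(u)$ with $M$ invertible.*

*(c) $f=f_0(x)+u_1f_1(x)$ with $U$ the unit circle, the equilibria in $\mathcal D$ form a set of dimension at most one, and $f_0\pm f_1$ have finitely many zeros in $\mathcal D$.*

*Moreover, for any $f$, the system $f+b$ satisfies (H3) for all $b\in\mathbb R^n$ outside a closed null set.*

We now describe the constraints. Fix $q\ge1$ and a non-empty family $\mathcal S$ of non-empty subsets of $\{1,\dots,q\}$. Let $C_b^{n+1}$ be the Banach space of maps with bounded continuous derivatives of orders $0$ to $n+1$. For $g\in C_b^{n+1}(\mathbb R^n,\mathbb R^q)$ and $\delta\in\mathbb R$, put

$$G:=\min_{S\in\mathcal S}\max_{i\in S}g_i,\qquad K_\delta:=\{G\le\delta\},\qquad K:=K_0.$$

Thus $K$ is a finite union of finite intersections of sublevel sets. We let $g$ range over the open set $\mathcal G\subset C_b^{n+1}$ defined by $\inf_{\mathbb R^n\setminus\mathcal D}G>0$.

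Write $|\cdot|$ for the Lebesgue measure of a set of times, and define

$$J^\delta(u):=|\{t\in[0,T]\ ;\ G(x_u(t))>\delta\}|,\qquad J_\varepsilon(u):=\int_0^T\Big(1-e^{-\operatorname{dist}(x_u(t),K)^2/2\varepsilon}\Big)dt.$$

Their infima over $u$ are denoted by $V^\delta(T,x_0)$ and $V_\varepsilon(T,x_0)$. In particular $V=V^0$, and $V^\delta$ is non-increasing in $\delta$. We do not need the infima to be attained.

### 2.2 Subanalytic sets

*Definable* means definable in the o-minimal structure $\mathbb R_{an}$ of globally subanalytic sets. The restrictions of $f$ and $B$ to $\mathcal D\times U$ are definable. We use the following facts [14].

**(D1)** A definable set is a finite union of $C^2$ cells, which can be chosen compatible with finitely many given definable sets. The projection of a cell onto its first coordinates is a cell, and this projection is a submersion.

**(D2)** For a definable map, the set of points whose fiber has a given dimension is definable, and over that set the dimensions of base and fiber add. The image of a definable $C^1$ map of rank at most $k$ has dimension at most $k$.

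**(D3)** If $X\neq\emptyset$ is definable, then $\dim(\overline X\setminus X)<\dim X$. The points of $X$ near which $X$ is not a $C^1$ submanifold of dimension $\dim X$ form a definable set of smaller dimension.

**(D4)** If $\psi$ is a definable function of one variable and $\psi(s)\to0$ as $s\to0$, then $|\psi(s)|\le|s|^\theta$ for some $\theta>0$ and all small $s\ne0$.

By convention, $\dim\emptyset=-\infty$ and the distance to the empty set is $+\infty$.

## 3 Regular constraints

Hypotheses (H1)-(H3) are in force from here to the end of Section 5.1.

### 3.1 Degenerate directions

Fix $d\ge1$, which will be the number of active constraints. Let $\mathcal H_k$ be the space of symmetric $k$-linear maps from $\mathbb R^n$ to $\mathbb R^d$, and let $N_k:=\dim\mathcal H_k$. The space of $k$-jets is

$$\mathcal J^k:=\mathbb R^n\times\mathcal H_0\times\dots\times\mathcal H_k,$$

with coordinates $(x,p_0,\dots,p_k)$ in this order. The $k$-jet of a map $h$ is $j^kh(x)=(x,h(x),\dots,D^kh(x))$. The projection $\pi$ forgets the last component. For $z\in\mathcal J^{k+1}$ and $v\in\mathbb R^n$, put

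$$\mathcal L(z)v:=(v,p_1v,\dots,p_{k+1}v)\in\mathcal J^k,$$

where $v$ is inserted in one argument of each $p_i$. The derivative of $j^kh$ at $x$ is then $\mathcal L(j^{k+1}h(x))$.

Let $\Omega$ be the compact set of *mixed controls* $\omega=(c_j,u_j)_{0\le j\le n+1}$, where $u_j\in U$, $c_j\ge0$ and $\sum c_j=1$. For $p\in\mathcal H_1$ and a row vector $\lambda\in\mathbb R^d$, define

$$v(x,\omega):=\sum_jc_jf(x,u_j),\qquad Q(x,p,\lambda,\omega):=\sum_jc_j\|\lambda pB(x,u_j)\|^2.$$

Note that $Q=0$ implies $v(x,\omega)\in F_{\lambda p}(x)$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *For every $x$, the set $\{(v/\|v\|,\mu)\ ;\ v\in F_\mu(x),\ v\ne0\}$ has dimension at most $n-1$.*

The set of *degenerate directions* is

$$\Delta(x,p):=\{v/\|v\|\ ;\ v\ne0,\ pv=0,\ v\in F_{\lambda p}(x)\text{ for some unit }\lambda\}.$$

Fix a unit $\lambda$ and a pair $(e,\mu)$ as in Lemma 3.1. The equations $\lambda p=\mu$ and $pe=0$ leave $(d-1)(n-1)$ free parameters in $p$. Hence, for each $x$,

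$$\dim\{(p,e)\ ;\ e\in\Delta(x,p)\}\le(d-1)+(n-1)+(d-1)(n-1)=N_1-1. \tag{3.1}$$

Zero velocities are accounted for by the set

$$\mathcal R:=\{(x,0,p)\in\mathcal J^1\ ;\ (x,\lambda p)\in\mathcal E\text{ for some unit }\lambda\}.$$

By (H3), $\dim\mathcal R\le(d-1)+n+(d-1)n$. Since $\dim\mathcal J^1=n+d+dn$,

$$\operatorname{codim}\mathcal R\ge n+1. \tag{3.2}$$

We now show that the deficit of one dimension in (3.1) persists at every order of differentiation.

**Lemma 3.2.** *Let $M\subset\mathcal J^k\cap\{x\in\mathcal D\}$ be a non-empty definable $C^1$ submanifold of pure dimension, and put*

$$M^+:=\{z\in\mathcal J^{k+1}\ ;\ \pi z\in M,\ \mathcal L(z)e\in T_{\pi z}M\text{ for some }e\in\Delta(x,p_1)\}.$$

*Then $\operatorname{codim}M^+\ge\operatorname{codim}M+1$.*

*Proof.* Suppose not. Then $M^+$ contains a cell $C_{k+1}$ of dimension $\dim M+N_{k+1}$. Let $C_i\subset\mathcal J^i$, $0\le i\le k$, be its projections, and let $\phi_i$ be the dimension of the fibers of $C_i\to C_{i-1}$. Necessarily $\phi_{k+1}=N_{k+1}$, and $C_k$ is open in $M$.

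For $1\le i\le k+1$ and $z\in C_i$, put

$$\Delta_i(z):=\{e\in\Delta(x,p_1)\ ;\ \mathcal L(z)e\in T_{\pi z}C_{i-1}\}.$$

Since $\pi\mathcal L(z)=\mathcal L(\pi z)$, we have $\Delta_{i+1}(z)\subset\Delta_i(\pi z)$. The sets $\Delta_{k+1}(z)$ are non-empty, so all these sets are non-empty.

By (D2) and (D3), $\dim\Delta_i$ is locally constant on $C_i$ outside a definable subset of smaller dimension. The preimage of that subset in $C_{k+1}$ also has smaller dimension. We can therefore choose $z_{k+1}\in C_{k+1}$, with projections $z_i$, such that $\dim\Delta_i$ equals a constant $\rho_i\ge0$ near $z_i$ for every $i$. The set

$$\mathcal I_i:=\{(p,e)\ ;\ (z_{i-1},p)\in C_i,\ e\in\Delta_i(z_{i-1},p)\}$$

then has dimension at least $\phi_i+\rho_i$. For $i=1$, (3.1) gives $\phi_1+\rho_1-N_1\le-1$.

Let $1\le i\le k$. The map $(p,e)\mapsto e$ sends $\mathcal I_{i+1}$ into $\Delta_i(z_i)$. If $(p,e)$ and $(p',e)$ both lie in $\mathcal I_{i+1}$, then $(0,\dots,0,(p-p')e)$ belongs to $T_{z_i}C_i\cap\ker\pi$, which has dimension $\phi_i$. The map $p\mapsto pe$ from $\mathcal H_{i+1}$ to $\mathcal H_i$ is onto, because a homogeneous polynomial has a primitive in any direction $e\ne0$. So the fibers of $(p,e)\mapsto e$ have dimension at most $N_{i+1}-N_i+\phi_i$. This gives

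$$\phi_{i+1}+\rho_{i+1}-N_{i+1}\le\phi_i+\rho_i-N_i.$$

By induction $\phi_{k+1}+\rho_{k+1}-N_{k+1}\le-1$. Thus $\rho_{k+1}\le-1$, a contradiction. $\square$

### 3.2 Exceptional jets

We define closed definable sets $\Sigma_k\subset\mathcal J^k$, starting from $\Sigma_0:=\mathcal D\times\{0\}$. Given $\Sigma_k$ and $s\ne0$, let $\mathcal A_k(s)$ be the set of $z\in\mathcal J^{k+1}$ with $x\in\mathcal D$ for which some unit $\lambda$ and some $\omega\in\Omega$ satisfy

$$\begin{gathered}Q(x,p_1,\lambda,\omega)\le|s|^{1/4},\qquad \operatorname{dist}(\pi z,\Sigma_k)\le|s|^{3/2},\\ \operatorname{dist}\big(\pi z+s\mathcal L(z)v(x,\omega),\Sigma_k\big)\le|s|^{3/2}.\end{gathered} \tag{3.3}$$

Let $\Sigma_{k+1}$ be the set of limits of sequences $z_\nu\in\mathcal A_k(s_\nu)$ with $s_\nu\to0$. It is closed and definable, and $\pi\Sigma_{k+1}\subset\Sigma_k$. In particular, $p_0=0$ on all these sets.

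**Proposition 3.1.** *We have $\operatorname{codim}\Sigma_k\ge k+1$ for $0\le k\le n$. Moreover, there is $\theta>0$ such that, for $k<n$ and all small $s\ne0$,*

$$z\in\mathcal A_k(s)\quad\Longrightarrow\quad\min\{1,\operatorname{dist}(z,\Sigma_{k+1})\}\le(1+\|z\|)|s|^\theta. \tag{3.4}$$

*Proof.* The codimension bound holds for $k=0$. Assume it for some $k<n$. We may suppose $\Sigma_k\neq\emptyset$. Let $M$ be the set of points near which $\Sigma_k$ is a $C^1$ submanifold of dimension $\dim\Sigma_k$.

Let $z\in\Sigma_{k+1}$ with $\pi z\in M$. Take $z_\nu\to z$ as in the definition, with associated $(\lambda_\nu,\omega_\nu)$ converging to some $(\lambda,\omega)$. Then $Q(x,p_1,\lambda,\omega)=0$, so $v:=v(x,\omega)$ belongs to $F_{\lambda p_1}(x)$. By (3.3), there are $y_\nu,y'_\nu\in\Sigma_k$ tending to $\pi z$ such that

$$(y'_\nu-y_\nu)/s_\nu\to\mathcal L(z)v.$$

Hence $\mathcal L(z)v\in T_{\pi z}M$. Since $p_0=0$ on $M$, this includes $p_1v=0$. If $v\ne0$, then $z\in M^+$. If $v=0$, then $(x,p_0,p_1)\in\mathcal R$. Therefore

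$$\Sigma_{k+1}\subset\pi^{-1}(\Sigma_k\setminus M)\ \cup\ M^+\ \cup\ \{z\ ;\ (x,p_0,p_1)\in\mathcal R\}.$$

These three sets have codimension at least $k+2$, by (D3), Lemma 3.2 and (3.2) respectively.

For (3.4), let $\psi(s)$ be the supremum of $\min\{1,\operatorname{dist}(z,\Sigma_{k+1})\}/(1+\|z\|)$ over $\mathcal A_k(s)$, with $\sup\emptyset=0$. Consider $z_\nu\in\mathcal A_k(s_\nu)$ with $s_\nu\to0$. Along a subsequence, either $\|z_\nu\|\to\infty$ or $z_\nu$ converges to a point of $\Sigma_{k+1}$. Thus $\psi(s)\to0$, and (D4) applies. $\square$

For $A\subset\{1,\dots,q\}$, write $g_A:=(g_i)_{i\in A}$.

**Definition 3.1.** *A map $g\in\mathcal G$ is regular if $j^ng_A(x)\notin\Sigma_n$ for every $x\in\mathcal D$ and every non-empty $A$. Here $\Sigma_n$ is constructed with $d$ equal to the cardinality of $A$.*

**Proposition 3.2.** *Regular maps form an open and dense subset of $\mathcal G$. More precisely, let $g\in\mathcal G$ and let $\chi\in C_c^\infty(\mathbb R^n)$ equal $1$ near $\mathcal D$. Then $g+\chi P$ is regular for almost every sufficiently small polynomial map $P$ of degree at most $n$.*

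*Proof.* Openness holds because $\mathcal D$ is compact and $\Sigma_n$ is closed. Fix $A$, and let $\mathcal P$ be the space of $\mathbb R^A$-valued polynomials of degree at most $n$. For $z\in\mathcal J^n$ with base point $x$, there is a unique $P_z\in\mathcal P$ with $j^n(g_A+P_z)(x)=z$. The map $z\mapsto P_z$ is $C^1$. The polynomials to be avoided form the image of $\Sigma_n$ under this map. This image is null, because $\Sigma_n$ is a finite union of manifolds of dimension at most $\dim\mathcal J^n-n-1=\dim\mathcal P-1$. $\square$

**Remark 3.1.** (i) If $q=1$ and $D^2g>0$ on $\mathcal D$, small perturbations keep $K$ convex. Regularity is thus also generic among such convex sets.

(ii) Without control and with $q=1$, the set $\Sigma_n$ lies in the locus $g=L_fg=\dots=L_f^ng=0$, where $L_f$ is the Lie derivative. This is the locus avoided in the classical theory of generic tangencies [19].

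## 4 Interior approximation of trajectories

Choose $\theta\le1/2$ for which (3.4) holds for all $d\le q$, and an integer $a\ge5/\theta$. Put

$$r:=qn+1,\qquad\alpha:=\frac1{33\,a^{qn}}.$$

These numbers depend only on the system, $\mathcal D$ and $q$.

Fix a regular $g$ and an integer $R\ge1$. Let $(x,u)$ be any trajectory-control pair on $[0,R]$ with $\|x(0)\|\le R$. By (H2), $x$ stays in a fixed ball and has a fixed Lipschitz constant. Constants and smallness thresholds below may depend on the system, $\mathcal D$, $g$ and $R$, but not on $(x,u)$.

### 4.1 Subdivision of time

Let $\eta$ be the inverse of a large integer, and set

$$\ell_1:=\eta^3,\qquad\ell_{k+1}:=\ell_k^a\quad(1\le k<r).$$

At level $k$, divide $[0,R)$ into half-open *blocks* of length $\ell_k$. Divide each block into *slots* of length $\eta\ell_k$, and each slot into *windows* of length $\ell_k^2$. Each window is a union of blocks of the next level.

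The *active set* of a block $I$ of level $k$ is

$$A(I):=\{i\ ;\ \inf_{t\in I}|g_i(x(t))|\le\ell_k\}.$$

A window $W\subset I$ is *flat* if $A:=A(I)$ is non-empty and some unit $\lambda\in\mathbb R^A$ satisfies

$$\int_W\|\lambda Dg_A(x(t))B(x(t),u(t))\|^2dt<\ell_k^3. \tag{4.1}$$

A slot is *flat* if all its windows are flat. Let $Y_k$ be the union of the flat slots of level $k$, and put

$$Z_0:=[0,R),\qquad Z_k:=Y_1\cap\dots\cap Y_k.$$

Few times are flat at all levels.

**Lemma 4.1.** *For small $\eta$, $\ |\{t\in Z_r\ ;\ x(t)\in\mathcal D\}|\le C\eta$.*

*Proof.* For $t\in Z_r$, the active sets of the blocks containing $t$ are non-empty and non-increasing with the level. As $r=qn+1$, they coincide at $n+1$ consecutive levels. It is therefore enough to fix $A\ne\emptyset$ and $k\ge n+1$, and to estimate the set $X_0$ of those $t\in Z_r$ with $x(t)\in\mathcal D$ whose active set is $A$ at levels $k-n,\dots,k$.

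Put $z_i(t):=j^ig_A(x(t))$. On $X_0$ we have $\operatorname{dist}(z_0(t),\Sigma_0)\le C\ell_k\le\ell_k^\theta$. For $1\le i\le n$, define

$$X_i:=\{t\in X_{i-1}\ ;\ \operatorname{dist}(z_i(t),\Sigma_i)\le\ell_{k-i}^\theta\}.$$

Since $g$ is regular, $X_n$ is empty for small $\eta$. It remains to show that $|X_i\setminus X_{i+1}|\le2\eta R$ for $0\le i<n$.

Write $\ell:=\ell_{k-i-1}$, so that $\ell_{k-i}^\theta\le\ell^5$ and $\eta\ge\ell^{1/3}$. Consider the windows $W$ of level $k-i-1$. Those with $|W\cap X_i|\le2\eta|W|$ contribute at most $2\eta R$ in total. We claim that $W\cap X_i\subset X_{i+1}$ for every other window.

Such a window is flat, so (4.1) holds at this level for some unit $\lambda\in\mathbb R^A$. Given $t\in W\cap X_i$, there is $t+s\in W\cap X_i$ with

$$\ell^{7/3}\le\eta\ell^2\le|s|\le\ell^2.$$

Put $p:=Dg_A(x(t))$. By Carathéodory's theorem in $\mathbb R^{n+1}$, some $\omega\in\Omega$ satisfies

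$$v(x(t),\omega)=\frac1s\int_t^{t+s}f(x(t),u(t'))\,dt',\qquad Q(x(t),p,\lambda,\omega)=\frac1s\int_t^{t+s}\|\lambda pB(x(t),u(t'))\|^2dt'.$$

Replacing $x(t)$ by $x(t')$, also inside $p$, changes these integrands by $O(s)$. Flatness therefore gives

$$Q(x(t),p,\lambda,\omega)\le\ell^3/|s|+C|s|\le\ell^{2/3}+C\ell^2\le\ell^{7/12}\le|s|^{1/4}.$$

We also get $x(t+s)=x(t)+sv(x(t),\omega)+O(s^2)$. The map $j^ig_A$ is $C^2$ because $i<n$, so

$$z_i(t+s)=z_i(t)+s\mathcal L(z_{i+1}(t))v(x(t),\omega)+O(s^2).$$

Both $z_i(t)$ and $z_i(t+s)$ are within $\ell^5\le s^2$ of $\Sigma_i$. Hence $z_{i+1}(t)\in\mathcal A_i(s)$. By (3.4), its distance to $\Sigma_{i+1}$ is at most $C\ell^{2\theta}\le\ell^\theta$. This means that $t\in X_{i+1}$. $\square$

### 4.2 A variation supported in one block

For a bounded measurable $w:[0,R]\to\mathbb R^{1+m}$, consider the linearized system

$$\dot\xi=D_xf(x,u)\xi+B(x,u)w,\qquad\xi(0)=0. \tag{4.2}$$

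**Lemma 4.2.** *Let $\eta$ be small, let $I$ be a block of level $k$, and write $\ell=\ell_k$. There are an input $w_I$, with associated solution $\xi_I$ of (4.2), and a set $E_I\subset I$ such that:*

*(i) both $w_I$ and $\xi_I$ vanish outside $I$;*

*(ii) $\|w_I\|_\infty\le C\ell^{-3}/\eta$, $\ \|\xi_I\|_\infty\le\ell^{-1}$ and $|E_I|\le C\eta\ell$;*

*(iii) $Dg_i(x(t))\xi_I(t)\le-1/2$ for all $i\in A(I)$ and $t\in I\setminus(Y_k\cup E_I)$.*

*Proof.* Put $A:=A(I)$. Select one non-flat window in each non-flat slot of $I$, and list them in increasing order as $W_1,\dots,W_N$. Then $N\le1/\eta$. If $A$ is empty, take $w_I=0$ and $E_I=\emptyset$. If $N\le1$, take $w_I=0$ and $E_I=I\setminus Y_k$. Assume from now on that neither case occurs.

*Elementary pushes.* Let $t_I$ be the left endpoint of $I$, and let $\Phi$ be the fundamental matrix of (4.2) with $\Phi(t_I)=\mathrm{Id}$. Put

$$\beta(t):=\Phi(t)^{-1}B(x(t),u(t)),\qquad p:=Dg_A(x(t_I)),\qquad\Gamma_j:=\int_{W_j}p\beta\beta^\top p^\top dt.$$

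On $I$ we have $p\beta=Dg_A(x)B(x,u)+O(\ell)$. Since $W_j$ is not flat and has length $\ell^2$, every unit $\lambda$ satisfies

$$(\lambda\Gamma_j\lambda^\top)^{1/2}\ge\ell^{3/2}-C\ell^2\ge\ell^{3/2}/2.$$

Let $\mathbf 1:=(1,\dots,1)^\top\in\mathbb R^A$, and define

$$w_j:=-\mathbb 1_{W_j}\,\beta^\top p^\top\Gamma_j^{-1}\mathbf 1,\qquad e_j:=\int_{W_j}\beta w_j\,dt.$$

Then $\|w_j\|_\infty\le C\ell^{-3}$ and $\|w_j\|_{L^2}^2=\mathbf 1^\top\Gamma_j^{-1}\mathbf 1\le C\ell^{-3}$. By construction and by the Cauchy-Schwarz inequality,

$$pe_j=-\mathbf 1,\qquad\|e_j\|\le C\ell^{-1/2}.$$

*Cancellation.* The input $w_j-w_{j+1}$ pushes inward between $W_j$ and $W_{j+1}$, and leaves the residue $b_j:=e_j-e_{j+1}\in\ker p$. Among the subfamilies of $(b_j)_{j<N}$ which are bases of its span, choose one of maximal volume, indexed by a set $S$. It has at most $n$ elements. By Cramer's rule, $b_j=\sum_{i\in S}\gamma_{ij}b_i$ with $|\gamma_{ij}|\le1$.

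Put $\kappa_j:=1$ for $j\notin S$, and $\kappa_i:=-\sum_{j\notin S}\gamma_{ij}$ for $i\in S$. Then

$$\sum_{j<N}\kappa_jb_j=0,\qquad\sum_{j<N}|\kappa_j|\le(n+1)/\eta. \tag{4.3}$$

Define $w_I:=\sum_{j<N}\kappa_j(w_j-w_{j+1})$. We have $\xi_I=\Phi\zeta$, where $\zeta(t)=\int_0^t\beta w_I$. By (4.3), $\zeta$ vanishes after $W_N$, which proves (i). The bound on $w_I$ also follows from (4.3), as does

$$\|\zeta\|_\infty\le C\ell^{-1/2}/\eta\le C\ell^{-5/6}.$$

This gives the bound on $\xi_I$.

*Sign.* Between $W_j$ and $W_{j+1}$ we have $\zeta=\sum_{i<j}\kappa_ib_i+\kappa_je_j$, so that

$$Dg_A(x(t))\xi_I(t)=p\zeta+O(\ell\|\zeta\|)=-\kappa_j\mathbf 1+O(\eta^{1/2}).$$

This gives the inequality in (iii) whenever $j\notin S$. Let $E_I$ be the rest of $I\setminus Y_k$. It is covered by the selected windows, the parts of $I$ before $W_1$ and after $W_N$, and the gaps indexed by $S$. The windows have total length at most $\ell^2/\eta\le\eta\ell$. There are at most $n+2$ other intervals, and each meets at most two non-flat slots. Hence $|E_I|\le(2n+5)\eta\ell$. $\square$

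### 4.3 The approximation theorem

**Theorem 4.1.** *Assume (H1)-(H3). Let $g$ be regular and let $R\ge1$ be an integer. There are $C,\delta_0>0$ with the following property.*

*Let $0<\delta\le\delta_0$, and let $(x,u)$ be a trajectory-control pair on $[0,R]$ with $\|x(0)\|\le R$. Then there are a trajectory-control pair $(\tilde x,\tilde u)$ with $\tilde x(0)=x(0)$, an increasing Lipschitz function $\tau$ with $\tau(0)=0$, and a set $E$ with $|E|\le C\delta^\alpha$, such that*

$$|\dot\tau-1|+\|\tilde u\circ\tau-u\|+\|\tilde x\circ\tau-x\|\le\delta^{1/2}\quad\text{a.e. on }[0,R], \tag{4.4}$$

$$G(x(t))\le\delta\ \Longrightarrow\ G(\tilde x(\tau(t)))\le-\delta\qquad\text{for all }t\in[0,R]\setminus E. \tag{4.5}$$

*Proof.* Put $\sigma:=\ell_r^{11}=\eta^{1/\alpha}$, where $1/\eta$ is the largest integer for which $\sigma\ge3\delta$. Then $\eta\le C\delta^\alpha$ and $\sigma\le C\delta$.

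Call a block of level $k$ *used* if it lies in $Z_{k-1}$. Define

$$w:=\sum_{k=1}^r\ell_k^{-1}\sum_{I\text{ used, of level }k}w_I,$$

and let $\xi$ be the corresponding solution of (4.2). By Lemma 4.2, $\|w\|_\infty\le C\ell_r^{-4}/\eta\le\ell_r^{-5}$. Let $E$ be the union of $\{R\}$, the set in Lemma 4.1, and the sets $E_I$ of all used blocks. Then $|E|\le C\eta$.

Let $y$ solve $\dot y=\tilde f(y,u,\sigma w)$ with $y(0)=x(0)$. Since $\|\sigma w\|_\infty\le\ell_r^6$, Taylor's formula and Gronwall's lemma give

$$\|y-x\|_\infty\le C\ell_r^6,\qquad\|y-x-\sigma\xi\|_\infty\le C\ell_r^{12}=C\sigma\ell_r. \tag{4.6}$$

Define $\tau(t):=\int_0^t(1+\sigma w^0)$, and then $\tilde x\circ\tau:=y$ and $\tilde u\circ\tau:=\Pi(u+\sigma w')$. By (2.1), $(\tilde x,\tilde u)$ is a trajectory-control pair of the original system. Estimate (4.4) holds for small $\delta$ because $\ell_r^6\le C\delta^{6/11}$.

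Now let $t\notin E$ satisfy $G(x(t))\le\delta$. For small $\delta$ this forces $x(t)\in\mathcal D$, so $t\notin Z_r$. Thus $t\in Z_{k-1}\setminus Y_k$ for some $k$. Let $I$ be the block of level $k$ containing $t$. It is used, and no used block of a higher level contains $t$. For $i\in A(I)$, Lemma 4.2 yields

$$Dg_i(x(t))\xi(t)\le-\tfrac12\ell_k^{-1}+C\sum_{j<k}\ell_j^{-2}\le-1, \tag{4.7}$$

where we used $a\ge10$.

Let $i$ be any index with $g_i(x(t))\le\delta$. If $i\in A(I)$, then (4.6) and (4.7) give

$$g_i(y(t))\le\delta-\sigma+C\sigma\ell_r\le-\delta.$$

If $i\notin A(I)$, then $|g_i(x(t))|>\ell_r>\delta$. In this case $g_i(x(t))<-\ell_r$, and $g_i(y(t))\le-\ell_r+C\ell_r^6\le-\delta$. By the definition of $G$, this proves (4.5). $\square$

## 5 Hölder continuity and convergence of the regularization

### 5.1 Analytic systems

**Proposition 5.1.** *Let $g$ be regular. For every $R$ there is $C$ such that, for $T\le R$, $\|x_0\|\le R$ and $\delta>0$,*

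$$0\le V^{-\delta}(T,x_0)-V^\delta(T,x_0)\le C\delta^\alpha. \tag{5.1}$$

*Proof.* We may assume that $R$ is an integer. The values lie in $[0,R]$, so we may also assume $\delta\le\delta_0$. Given $u$, apply Theorem 4.1, extending controls arbitrarily where needed. The set $\{t\le T\ ;\ G(x_u(t))\le\delta\}\setminus E$ has measure at least $T-J^\delta(u)-C\delta^\alpha$. Applying $\tau$ and intersecting with $[0,T]$ reduces its measure by at most $2R\delta^{1/2}$. On the resulting set, $G(\tilde x)\le-\delta$. Hence $J^{-\delta}(\tilde u)\le J^\delta(u)+C\delta^\alpha$. $\square$

The Bellman equation of (1.1) is

$$\partial_tv+H(x,D_xv)=\mathbb 1_{K^c}(x)\quad\text{in }(0,\infty)\times\mathbb R^n,\qquad H(x,p):=\max_{u\in U}\{-p\cdot f(x,u)\}. \tag{5.2}$$

We use viscosity solutions in the sense of Ishii. A subsolution is upper semicontinuous on $[0,\infty)\times\mathbb R^n$ and is tested with the upper semicontinuous envelope of $\mathbb 1_{K^c}$. A supersolution is lower semicontinuous and is tested with $\mathbb 1_{K^c}$ itself. Both are required to be bounded on every strip $[0,T]\times\mathbb R^n$.

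**Theorem 5.1.** *Assume (H1)-(H3). Let $g$ belong to the open and dense set of regular maps in $\mathcal G$, and let $\alpha>0$ be the exponent of Section 4. For every $R$ there is $C$ such that (i)-(iv) hold for horizons at most $R$ and initial states of norm at most $R$.*

*(i) $|V(T,x_0)-V(T',x_0')|\le|T-T'|+C\|x_0-x_0'\|^\alpha$.*

*(ii) Let $\hat f$ be locally Lipschitz and $\hat g$ continuous, with $\|\hat f-f\|_\infty+\|\hat g-g\|_\infty\le\delta\le1$. Their crisis function satisfies $|\hat V-V|\le C\delta^\alpha$.*

*(iii) For $0<\varepsilon\le1$, one has $0\le V-V_\varepsilon\le C\varepsilon^{\alpha/2}$. Moreover, if $u$ is $\varepsilon$-optimal for the regularized cost built on $K_{-\varepsilon^{1/3}}$ instead of $K$, then $J^0(u)\le V+C\varepsilon^{\alpha/3}$.*

*(iv) Let $u$ be optimal for (1.1), and let $I_j$ be the connected components of $\{t\in[0,T]\ ;\ x_u(t)\notin K\}$. Then $\sum_j\min(|I_j|,h)\le Ch^\alpha$ for $0<h\le1$.*

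*In addition:*

*(v) $V$ is a viscosity solution of (5.2). If $\underline v$ is a subsolution and $\overline v$ a supersolution with $\underline v(0,\cdot)\le0\le\overline v(0,\cdot)$, then $\underline v\le V\le\overline v$ everywhere.*

*Proof.* Let $L>0$ be a Lipschitz constant of $G$.

(i) The dependence on $T$ is immediate. Along two trajectories with the same control issued from $x_0$ and $x_0'$, the values of $G$ differ by at most $\delta:=C\|x_0-x_0'\|$. By (5.1),

$$V(T,x_0')\le V^{-\delta}(T,x_0)\le V(T,x_0)+C\delta^\alpha.$$

Exchanging $x_0$ and $x_0'$ gives the claim.

(ii) The same comparison of trajectories gives $V^{C\delta}\le\hat V\le V^{-C\delta}$, and (5.1) applies.

(iii) Clearly $V_\varepsilon\le V$. For $s\ge0$,

$$1-e^{-s^2/2\varepsilon}=\int_0^\infty\mathbb 1_{\{s>\rho\sqrt\varepsilon\}}\,\rho e^{-\rho^2/2}d\rho.$$

Since $G\le L\operatorname{dist}(\cdot,K)$, Fubini's theorem and (5.1) give, for every $u$,

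$$J_\varepsilon(u)\ge\int_0^\infty V^{L\rho\sqrt\varepsilon}\rho e^{-\rho^2/2}d\rho\ge V-C\varepsilon^{\alpha/2}.$$

Next, put $\delta=\varepsilon^{1/3}$. Points outside $K$ are at distance at least $\delta/L$ from $K_{-\delta}$. The regularized integrand built on $K_{-\delta}$ therefore lies between $\mathbb 1_{K^c}-e^{-\delta^2/(2L^2\varepsilon)}$ and $\mathbb 1_{\{G>-\delta\}}$. An $\varepsilon$-optimal control thus satisfies

$$J^0(u)\le V^{-\delta}+\varepsilon+Re^{-\delta^2/(2L^2\varepsilon)}\le V+C\varepsilon^{\alpha/3}.$$

(iv) The claim is trivial if the trajectory never meets $K$. Otherwise each $I_j$ has an endpoint at which $G(x_u)=0$. It thus contains an interval of length $\min(|I_j|,h)$ on which $0<G(x_u)\le Lh$. The sum is therefore at most

$$J^0(u)-J^{Lh}(u)\le V-V^{Lh}\le Ch^\alpha.$$

(v) For $\delta>0$, choose Lipschitz functions $\psi^\pm$ such that

$$\mathbb 1_{\{G>\delta\}}\le\psi^-\le\mathbb 1_{K^c},\qquad\mathbb 1_{\{G\ge0\}}\le\psi^+\le\mathbb 1_{\{G>-\delta\}}.$$

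Let $\Theta^\pm$ be the value functions with running costs $\psi^\pm$. They are continuous viscosity solutions of the equations with sources $\psi^\pm$, and

$$V^\delta\le\Theta^-\le V\le\Theta^+\le V^{-\delta}.$$

These equations have continuous data, and the classical comparison principle between bounded semicontinuous sub- and supersolutions applies to them [1, Chapter III], [2, Section 3.2]. Local Lipschitz continuity and linear growth of $f$ suffice: subtracting a small multiple of $e^{Ct}(1+\|x\|^2)^{1/2}$ from the subsolution confines the doubling of variables to a compact set.

Now $\underline v$ is a subsolution for the source $\psi^+$, and $\overline v$ is a supersolution for the source $\psi^-$. Hence $\underline v\le\Theta^+$ and $\Theta^-\le\overline v$. By (5.1), $\Theta^\pm\to V$ locally uniformly as $\delta\to0$, so $\underline v\le V\le\overline v$. Finally, $\Theta^-$ is a subsolution and $\Theta^+$ a supersolution of (5.2). Both properties pass to the locally uniform limit $V$. $\square$

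### 5.2 Control-affine systems of finite smoothness

Analyticity in $x$ and hypothesis (H3) can both be dropped if the vector fields are perturbed together with $K$.

**Theorem 5.2.** *Assume (H1), and let $\varphi_1,\dots,\varphi_{m'}$ be analytic functions on $U$. For a family $\mathbf f=(f_0,\dots,f_{m'})$ of $C_b^{n+1}$ vector fields, put*

$$f(x,u):=f_0(x)+\sum_{i=1}^{m'}\varphi_i(u)f_i(x).$$

*There are $\alpha>0$ and an open and dense set of pairs $(\mathbf f,g)\in C_b^{n+1}\times\mathcal G$ for which the conclusions of Theorems 4.1 and 5.1 hold.*

*Proof.* In Section 3, take jets of $(g_A,\mathbf f)$ instead of $g_A$, and split their components accordingly as $p_j=(p_j',p_j'')$. The objects $f$, $B$, $v$ and $F_\mu$ now depend definably on $p_0''$ in place of $x$. Use $p_1'$ in the definitions of $Q$, $\Delta$ and $\mathcal R$. Replace the condition $p_0=0$ by $p_0'=0$ in $\Sigma_0$ and $\mathcal R$.

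Lemma 3.1 holds for each fixed $p_0''$. Since $p_1''$ is unconstrained, the bound $N_1-1$ in (3.1) remains valid over each fixed $0$-jet, with the new value of $N_1$. This is the only dimension bound on $\Delta$ used in Lemma 3.2.

For (3.2), fix $x$, $p_1''$ and the values of $f_1,\dots,f_{m'}$. By (8.1) and (8.2) in the Appendix, the pairs $(f_0(x),\mu)$ with $0\in F_\mu$ form a set of dimension at most $n$. The count leading to (3.2) thus applies with $f_0(x)$ in the role of $x$.

Propositions 3.1 and 3.2 follow as before, with polynomial perturbations of both $g$ and $\mathbf f$. In Lemma 4.1, take $z_i(t)=j^i(g_A,\mathbf f)(x(t))$. The remaining arguments of Sections 4 and 5.1 only require $f$ to be $C^2$ with linear growth. $\square$

## 6 Illustration of the hypotheses

**Example 6.1 (shifting the level of the constraint is not enough).** Consider the rotation system of [5],

$$\dot x_1=-(2+u_1)x_2,\qquad\dot x_2=(2+u_1)x_1,$$

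where $U$ is the unit circle, so that $u_1$ ranges over $[-1,1]$. The only equilibrium is the origin, and (H3) holds.

If $K$ is a disk centered at the origin, then $V(T,\cdot)=T\,\mathbb 1_{K^c}$, whatever the radius. If $K$ is the half-disk used in [5], then $V(T,0)=0$. For $T>\pi$, the function $V(T,\cdot)$ is a positive constant on each punctured radius of the disk, so it is again discontinuous. In both cases, Proposition 3.2 and Theorem 5.1 show that almost every small quadratic perturbation of the defining inequalities makes $V$ locally Hölder continuous.

**Example 6.2 (Lipschitz continuity is not generic).** Let $n\ge2$ and $q=1$, and let $f$ be the constant first basis vector $\mathbf e_1$. Take $g\in\mathcal G$ equal near the origin to the tangency model [19]

$$x_1^n+x_2x_1^{n-2}+\dots+x_{n-1}x_1+x_n.$$

The map $(g,\partial_1g,\dots,\partial_1^{n-1}g)$ has a non-degenerate zero at the origin. For every $\hat g$ close to $g$, the corresponding map therefore has a zero $\hat x$, near which $\partial_1^n\hat g>0$ and $\partial_n\hat g>0$.

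Use $\hat g$ as the constraint, and take $T$ small and $x_0=\hat x-(T/2)\mathbf e_1$. For $0<t\le T/2$ we have $0<\hat g(\hat x+t\mathbf e_1)\le Ct^n$. Translating the trajectory by $-h\mathbf e_n$ lowers $\hat g$ by at least $ch$ along it. For small $h$ and $\varepsilon$, it follows that

$$V(T,x_0)-V(T,x_0-h\mathbf e_n)\ge c\,h^{1/n},\qquad V(T,x_0)-V_\varepsilon(T,x_0)\ge c\,\varepsilon^{1/(2n)}.$$

On an open set of constraints, the Hölder exponent thus cannot exceed $1/n$, and the uniform rate cannot be better than $\varepsilon^{1/(2n)}$.

**Example 6.3 (a condition on equilibria is needed).** Let $n=1$ and $\dot x=1+u_1$, with $U$ the unit circle. Then $\mathcal E=\mathcal D\times\mathbb R$, and (H3) fails. For any non-empty compact $K$, we have $V(T,\max K)=0$, whereas $V(T,x_0)=T$ for $x_0>\max K$.

## 7 Conclusions and Perspectives

Under (H1)-(H3), and for generic compact constraints, the finite-horizon time crisis problem is stable at every initial state. Its value is Hölder continuous, is the unique viscosity solution of the Bellman equation with zero initial data, and is the locally uniform limit of the regularization of [5].

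Three questions remain open here. The exponent produced by the proof is small and depends on the non-explicit number $\theta$, and we do not know whether $1/n$ is attained generically. Some structured problems fall outside the hypotheses: constraints of higher order need not be regular, and driftless systems with fewer controls than states violate (H3) when the zero control is admissible. Finally, Theorem 5.1(iv) bounds the number of crises longer than $h$ by $Ch^{\alpha-1}$, but it does not show that their total number is finite.

## 8 Appendix

Fix $x\in\mathbb R^n$. Let $X$ be the definable set of pairs $(\mu,\omega)$ such that

$$\mu D_uf(x,u_j)=0\quad\text{and}\quad\mu f(x,u_j)=\mu v(x,\omega)\qquad\text{whenever }c_j>0.$$

Let $\Lambda(x)$ be its image under $(\mu,\omega)\mapsto(v(x,\omega),\mu)$. Consider any $C^2$ cell contained in $X$ on which the set $\{j\ ;\ c_j>0\}$ is constant. On this cell,

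$$\mu\,dv=\sum_j\mu f(x,u_j)\,dc_j+\sum_jc_j\,\mu D_uf(x,u_j)\,du_j=(\mu v)\sum_jdc_j=0.$$

Differentiating gives $d\mu\wedge dv=0$. The differential of $(v,\mu)$ therefore has isotropic image in $T^*\mathbb R^n$, and its rank is at most $n$. By (D1) and (D2),

$$\dim\Lambda(x)\le n. \tag{8.1}$$

*Proof of Lemma 3.1.* The set in question is the image of $X\cap\{\mu v=0,\ v\ne0\}$ under $(e,\mu)$, where $e=v/\|v\|$. Decompose this subset into cells as above. On each of them, $\mu e=0$ and

$$\mu\,de=\|v\|^{-1}\mu\,dv+(\mu v)\,d(\|v\|^{-1})=0.$$

Thus $(e,\mu)$ takes values in $T^*S^{n-1}$ and pulls the Liouville form back to zero. Its differential has isotropic image, so its rank is at most $n-1$. $\square$

*Proof of Proposition 2.1.* For a constant vector $b$, write $F^b_\mu$ for the set $F_\mu$ associated with $f+b$. The definitions give

$$0\in F^b_\mu(x)\iff(-b,\mu)\in\Lambda(x). \tag{8.2}$$

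Case (a) is immediate. In case (b), $(0,\mu)\in\Lambda(x)$ is equivalent to $(-Mx,\mu)\in\Lambda(0)$, and (8.1) applies.

In case (c), the zeros of $f_0\pm f_1$ contribute a set of dimension at most $n$ to $\mathcal E$. Let $(x,\mu)\in\mathcal E$ with $f_0(x)\pm f_1(x)\ne0$. Since $x$ is an equilibrium, $f_1(x)\ne0$. If $\mu f_1(x)$ were non-zero, then $F_\mu(x)$ would consist of at most one of the two non-zero vectors $f_0(x)\pm f_1(x)$, which is impossible. So $\mu f_1(x)=0$, and these pairs form a set of dimension at most $1+(n-1)=n$.

Finally, by (8.1) and (8.2), the triples $(b,x,\mu)$ with $x\in\mathcal D$ and $0\in F_\mu^b(x)$ form a definable set of dimension at most $2n$. By (D2), its fiber over $b$ has dimension at most $n$, except for $b$ in a definable set of dimension less than $n$. The closure of that set is null by (D3). $\square$
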